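# Effects of the Parity of Depth: Exponential Separations in Layer-wise Training for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient descent (BCGD) trains a network one layer at a time, and its optimal learning rate is available in closed form. Shin observed on MNIST that this method is accelerated by linear networks of even depth but not of odd depth, and left the role of parity open. We prove that parity alone can change the iteration complexity exponentially. For linear networks with the identity initialization, on a class of data with condition number $\kappa$, every even depth needs $\Theta(\log\kappa)$ iterations and every odd depth needs $\Theta(\kappa^2)$. The effect extends to wide nonlinear networks, including ReLU networks. On every nondegenerate data set on the sphere, even depth reduces the cost of the constant outlier mode of the tangent kernel to a logarithm. Fitting $m$ random labels on well-conditioned inputs then takes $\Theta(\log m)$ iterations at even depth and $\Theta(m)$ at odd depth. The initialization can reverse the outcome: for Gaussian linear networks of suitable width, odd depths $L\ge3$ need $O(1)$ iterations and even depths need $\Theta(\kappa^2)$. All three results follow from the fact that an optimal step reflects the phase of the steepest descent zigzag.

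**Keywords:** layer-wise training; block coordinate gradient descent; implicit acceleration; neural tangent kernel

## 1. Introduction

Deep networks are trained by gradient methods, and a basic question is how depth affects the number of iterations. Arora, Cohen and Hazan [4] proposed that depth can accelerate training even when it adds no expressive power. Their evidence concerned the $L_p$-loss with $p>2$. For the $L_2$-loss, the standard guarantee for wide linear networks matches that of a single layer and is of order $\kappa^2$, where $\kappa$ is the condition number of the input matrix [8]. Momentum improves this to order $\kappa$ [17]. Recently, depth was shown to improve the time exponents of gradient flow on certain power-law tasks [18]. That improvement is monotone in the depth and is measured in continuous time.

Layer-wise training updates one layer while the others are frozen. Convergence guarantees for block coordinate methods of this type are given in [3, 20]. Shin [1] studied the version that takes one gradient step per layer (BCGD) and derived the learning rate that minimizes the next loss. His experiments showed acceleration by depth even when each layer update is counted as an iteration. On MNIST, however, only the even depths were accelerated, and the loss curves of the odd depths lay on top of one another. He suggested a connection between parity and acceleration and left it open. The rate bounds of [1] treat each update separately, so they cannot detect such a connection.

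At depth one, BCGD is steepest descent with exact line search, which settles into a zigzag of period two [2, 9]. It is well known that changing the step lengths can break the zigzag and speed up convergence [5, 10, 15]. Varying the preconditioner was studied in [12], where the worst-case rate remains the classical one. Our setting keeps the step length rule unchanged. The only variation comes from the layers of the network.

In this paper, we show that *the parity of the depth can decide the order of the iteration complexity*. The table lists the number of iterations needed for a fixed small accuracy. Precise assumptions are in Section 3.

| Setting | $L=1$ | $L$ even | $L\ge3$ odd |
|---|---|---|---|
| Linear, identity initialization, one decoupled dominant direction (Theorem 3.3) | $\Theta(\kappa^2)$ | $\Theta(\log\kappa)$ | $\Theta(\kappa^2)$ |
| Wide nonlinear, $m$ random labels (Theorem 3.4) | $\Theta(m)$ | $\Theta(\log m)$ | $\Theta(m)$ |
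| Linear, Gaussian initialization, width $c\kappa^2$, one dominant direction (Theorem 3.5) | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ | $O(1)$ |

To our knowledge, these are the first separations in training time between even and odd depths. They also give the first proof that depth accelerates the algorithm of [1] when every layer update is counted.

The mechanism is as follows. When the curvature has one dominant direction, the zigzag has a *phase*, namely the size of the gradient along that direction relative to the rest. Progress is fast only if the phase is very large or very small. Each optimal step reflects the phase about a point that depends on the layer. An even number of reflections moves the phase steadily. An odd number is again a reflection, so two sweeps cancel.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives an exactly solvable example. The proofs are collected in the appendices.

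## 2. Setup and Preliminary

Let $\theta=(\theta_1,\dots,\theta_L)$ be the parameters of the $L$ layers. Up to a constant, the loss is $\frac12|e(\theta)|^2$, where $e$ is the residual. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm.

For a linear network $W_{L:1}=W_L\cdots W_1$ with $W_j\in\mathbb R^{n_j\times n_{j-1}}$, and data $X,Y$ with $X$ of full row rank, we take
$$e=(W_{L:1}-W^*)(XX^T)^{1/2},\qquad W^*=YX^\dagger .$$
Then $|e|^2=|W_{L:1}X-Y|^2-|W^*X-Y|^2$.

### 2.1. Block coordinate gradient descent

Iteration $k=0,1,\dots$ updates the layer $j(k)$. The layers are visited cyclically, in ascending or descending order, and all our theorems hold for both orders. A *sweep* is one pass through the $L$ layers. With $J_k=\partial e/\partial\theta_{j(k)}$ at the current parameters, the update is
$$\theta_{j(k)}\leftarrow\theta_{j(k)}-\eta_kJ_k^Te_k,\qquad \eta_k=\frac{|J_k^Te_k|^2}{|J_kJ_k^Te_k|^2}.\tag{2.1}$$
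This is the optimal learning rate of [1]. We use the same formula for nonlinear networks, and stop if the gradient vanishes. Set
$$T(\varepsilon)=\min\{k:|e_k|^2\le\varepsilon\},\qquad T_{\rm rel}(\varepsilon)=T(\varepsilon|e_0|^2).$$

### 2.2. Layer kernels

We call $K_k=J_kJ_k^T$ the layer kernel. For a linear network the residual is affine in each layer, so it follows the *kernel iteration*
$$e_{k+1}=e_k-\eta_kK_ke_k,\qquad \eta_k=\frac{\langle e_k,K_ke_k\rangle}{|K_ke_k|^2}.\tag{2.2}$$
Multiplying $K_k$ by a positive number does not change $e_{k+1}$. When we rescale a kernel, $\eta_k$ denotes the rescaled step. With $s_k=|e_{k+1}-e_k|/|e_k|$, we have
$$\langle e_{k+1},K_ke_k\rangle=0,\qquad |e_{k+1}|^2=(1-s_k^2)|e_k|^2,\qquad s_k^2=\frac{\langle e_k,K_ke_k\rangle^2}{|e_k|^2|K_ke_k|^2}\ge\frac{\lambda_{\min}(K_k)}{\|K_k\|}.\tag{2.3}$$
In terms of the unscaled kernel, the parameters move by
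$$\eta_k|J_k^Te_k|=\frac{|e_k|^2-|e_{k+1}|^2}{\langle e_k,K_ke_k\rangle^{1/2}}\le\frac{2(|e_k|-|e_{k+1}|)}{\lambda_{\min}(K_k)^{1/2}}.\tag{2.4}$$

### 2.3. Initialization

For linear networks we use two schemes from [1]. The *identity initialization* takes each $W_j$ to be an identity matrix, padded with zeros if it is rectangular. The *random initialization* takes independent entries $(W_j)_{ab}\sim N(0,1/n_{j-1})$.

## 3. Convergence Analysis

### 3.1. Convergence of the kernel iteration

Suppose that, after rescaling,
$$K_k=\lambda\Pi+B_k,\qquad B_k\succeq0,\tag{3.1}$$
where $\lambda>0$ and the orthogonal projection $\Pi$ do not depend on $k$. No commutation is assumed. Put
$$Q=I-\Pi,\qquad u_k=\sqrt\lambda\,\Pi e_k,\qquad z_k=Qe_k .$$
The orthogonality in (2.3) becomes
$$\langle u_k,u_{k+1}\rangle=-\langle e_{k+1},B_ke_k\rangle.\tag{3.2}$$
While training is slow, the right side changes little from sweep to sweep. A step then reflects $\log|u_k|$ about $\frac12\log\langle e_k,B_ke_k\rangle$. The next two theorems give the consequences.

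**Theorem 3.1.** *Let $L$ be even and let (3.1) hold, with $\|B_k\|\le\kappa_0\lambda_{\min}(K_k)$ and $\lambda\le\kappa_1\lambda_{\min}(K_k)$ for some $\kappa_0\ge1$ and $\kappa_1\ge2$. Suppose there are $r_i>0$ such that*
$$B_{2i+1}\succeq r_iB_{2i}\ \text{ for all } i,\qquad\text{or}\qquad B_{2i}\succeq r_iB_{2i+1}\ \text{ for all } i.$$
*Suppose also that the product of the $L/2$ numbers $r_i$ in each sweep is at least $e^\delta$, where $0<\delta\le1$. Then, for every $e_0$, the iteration (2.2) satisfies*
$$|e_k|^2\le\Big(1-\frac{\delta^2}{81L^2\kappa_0}\Big)^{\lfloor k/M\rfloor}|e_0|^2,\qquad M=L\big(\lceil2\delta^{-1}\log\kappa_1\rceil+1\big).$$

*Proof.* See Appendix A. ∎

The dominant eigenvalue enters this bound only through $\log\kappa_1$, whereas it enters linearly in the bound obtained from (2.3).

For the lower bounds, fix $R\ge2$ and assume
$$0\preceq B_k\preceq RI,\qquad K_k\succeq I/R.\tag{3.3}$$
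We call $e_k$ *$R$-balanced* if $|u_k|$ and $|z_k|$ lie in $[1/R,R]$. When $B_k$ has period $L$, we measure the coupling of a vector to the dominant space by
$$\mathcal C(z)=\sum_{\ell\ge0}(2LR)^{-\ell}\sum_{0\le i_0,\dots,i_\ell<L}|\Pi B_{i_0}QB_{i_1}Q\cdots B_{i_\ell}Qz|\ \le\ 2LR|z|.$$

**Theorem 3.2.** *There are $c,\lambda_0>0$, depending only on $L$ and $R$, such that the following holds. Assume (3.1) and (3.3), let $\lambda\ge\lambda_0$, and let $e_0$ be $R$-balanced.*

*(a) For every $L$, $T_{\rm rel}(1/2)\ge c\log\lambda$.*

*(b) If $L$ is odd and $B_{k+L}=B_k$, then $T_{\rm rel}(1/2)\ge c\lambda/(1+\sqrt\lambda\,\mathcal C(z_0))$.*

*Proof.* See Appendix B. ∎

The bound in (b) is always at least of order $\sqrt\lambda$. It is of order $\lambda$ when $\mathcal C(z_0)=O(\lambda^{-1/2})$.

### 3.2. Linear networks with the identity initialization

Let $n_0=n_L=d\ge3$, and let all hidden widths be at least $d$. Suppose that, in some orthonormal basis,
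$$XX^T=\begin{bmatrix}\lambda&0\\0&\Sigma\end{bmatrix},\qquad W^*=\begin{bmatrix}\omega&0\\0&V^*\end{bmatrix},\tag{3.4}$$
with $\Sigma\succ0$. We let $\lambda\to\infty$ with everything else fixed, so that $\kappa(X)^2\asymp\lambda$.

**Theorem 3.3.** *Fix $L\ge1$, $\Sigma$, and $\omega\notin\{0,1,-1\}$. There is $c_0>0$ with the following property. Suppose $|V^*-I|\le c_0$ and $(V^*-I)\Sigma$ is not a scalar multiple of $V^*-I$. Then, for every sufficiently small fixed $\varepsilon>0$, BCGD from the identity initialization satisfies*
$$T(\varepsilon)=\begin{cases}\Theta(\log\kappa(X)),&L\text{ even},\\ \Theta(\kappa(X)^2),&L\text{ odd}.\end{cases}$$

*Proof.* See Appendix C. ∎

All layer kernels are equal at initialization. The first update writes $\omega$ into one layer, and this creates the asymmetry required by Theorem 3.1. Only the block $V^*$ has to be close to the initialization. The initial loss tends to infinity with $\lambda$.

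### 3.3. Wide nonlinear networks

In a wide nonlinear network, the architecture itself supplies a common dominant direction. Let the inputs $\mathbf x^1,\dots,\mathbf x^m$ be unit vectors with Gram matrix $G$. For hidden width $n$ and $0<\beta<1$, define
$$\xi^1=\sqrt{1-\beta}\,W_1\mathbf x+\sqrt\beta\,b_1,\qquad \xi^j=\frac{\sigma_w}{\sqrt n}W_j\sigma(\xi^{j-1})+\sigma_bb_j\quad(2\le j\le L).$$
The entries of $\theta_j=(W_j,b_j)$ start as independent standard Gaussians. As in [6], the prediction is $\xi^L\in\mathbb R^{n_L}$ minus its value at initialization. The residual is the array of predictions minus labels.

The activation $\sigma$ is nonconstant, Lipschitz, and continuously differentiable outside a finite set. We take $\sigma_w>0$ and $\sigma_b\ge0$. Let
$$\varphi(\rho)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\sigma(g)\sigma(g'),$$
where $g,g'$ are standard Gaussians with correlation $\rho$. We assume
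$$\varphi(1)=1,\qquad\varphi'(1)\le1,\qquad\varphi(0)>0.\tag{3.5}$$
The first condition normalizes the variance, and the second excludes the chaotic phase of [16]. ReLU with $\sigma_w^2=2$ and $\sigma_b=0$ satisfies (3.5). So does the linear activation with $\sigma_b>0$ and $\sigma_w^2+\sigma_b^2=1$.

Define
$$\rho_1(t)=\beta+(1-\beta)t,\qquad\rho_{j+1}=\varphi(\rho_j),\qquad\Theta_j=\rho_j\prod_{i=j}^{L-1}\varphi'(\rho_i).$$
We use the following known fact [11, 19]. As $n\to\infty$, the kernel of layer $j$ at initialization converges in probability to $\Theta_j[G]\otimes I_{n_L}$, where $\Theta_j$ is applied entrywise. Write
$$\Theta_j[G]/\Theta_j(0)=\mathbf 1\mathbf 1^T+B^{(j)},$$
and let $\mu_j$ be the smallest eigenvalue of this matrix. The constant term produces an outlier eigenvalue of order $m$ [14].

**Theorem 3.4.** *Fix $L$, $n_L$, $\beta$, and an activation satisfying (3.5). Let $0<\varepsilon<1/2$.*

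*(a) Let $L$ be even. Take any inputs for which all $\mu_j>0$, and any labels. Put $\kappa_0=\max_j\max\{1,\|B^{(j)}\|/\mu_j\}$ and $\kappa_1=\max_j\max\{2,m/\mu_j\}$. With probability tending to one as $n\to\infty$,*
$$T_{\rm rel}(\varepsilon)\le C\kappa_0\log\kappa_1\,\log(1/\varepsilon),$$
*where $C$ depends only on $L,\beta,\varphi$.*

*(b) Fix $A\ge1$ and $\alpha>0$. Suppose $A^{-1}I\preceq G\preceq AI$ and the labels are independent uniform signs. There is $C$, independent of $m$ and of the inputs, such that for all large $m$, and then all large $n$, with probability at least $1-\alpha$,*
$$C^{-1}\log m\le T_{\rm rel}(\varepsilon)\le C\log m\quad(L\text{ even}),\qquad C^{-1}m\le T_{\rm rel}(\varepsilon)\le Cm\quad(L\text{ odd}).$$
*End-to-end gradient descent with the learning rate (2.1) obeys the second pair of bounds at every depth.*

*Proof.* See Appendix D. ∎

In part (a), $\kappa_0$ is the condition number of the layer kernels with the constant mode deleted from the numerator. One could also remove this mode by explicit preconditioning. At even depth, BCGD achieves the same effect up to a logarithm with no modification.

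*Remark.* For odd $L\ge3$, updating the first layer twice in each sweep restores the bound in (a). The proof applies with the pairs $(1,1),(2,3),\dots,(L-1,L)$. In the setting of (b), one extra update per sweep therefore reduces the cost from $\Theta(m)$ to $\Theta(\log m)$.

### 3.4. Linear networks with the random initialization

In the results above, training starts in a slow phase, and moving the phase helps. With the random initialization, training can start in a fast phase. Odd depth then preserves it, while even depth drives it away.

**Theorem 3.5.** *Let $n_L=1$ and $XX^T=\operatorname{diag}(\lambda,\Sigma)$ in some orthonormal basis, where $\Sigma\succ0$ is not a multiple of the identity. Fix $L$, any $W^*$, and $\alpha>0$. Use the random initialization with hidden width $n=\lceil c\lambda\rceil$. For all sufficiently small fixed $c,\varepsilon>0$ there is $C$ such that, for all large $\lambda$, with probability at least $1-\alpha$,*
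$$T(\varepsilon)\le C\quad(L\ge3\text{ odd}),\qquad C^{-1}\kappa(X)^2\le T(\varepsilon)\le C\kappa(X)^2\quad(L\text{ even or }L=1).$$

*Proof.* See Appendix E. ∎

This theorem needs no alignment between the target and the inputs, and no closeness between the target and the initialization.

## 4. An Exactly Solvable Example

Take the infinite-width limit of Section 3.3 with orthonormal inputs and one output. Each layer kernel has two eigenvalues. Their ratio is
$$\chi_j=1+\frac{m\,\Theta_j(0)}{\Theta_j(1)-\Theta_j(0)}.$$
Let $\Pi=\mathbf 1\mathbf 1^T/m$ and $\tau_k=|\Pi e_k|/|Qe_k|$. Then (2.3) gives exactly
$$\tau_k\tau_{k+1}=\frac1{\chi_{j(k)}},\qquad\frac{|e_{k+1}|^2}{|e_k|^2}=\frac{(1-1/\chi_{j(k)})^2}{(1+\tau_k^2)(1+\tau_{k+1}^2)}.\tag{4.1}$$

For odd $L$, we have $\tau_{k+2L}=\tau_k$. Random labels give $\tau_0\asymp m^{-1/2}$, so the contraction factor stays at $1-\Theta(1/m)$ forever. For even $L$ in descending order, each sweep multiplies $\tau_k$, for even $k$, by $\prod_i\chi_{2i}/\chi_{2i-1}>1$. The convergence is then superlinear.

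As an illustration, take ReLU with $\sigma_w^2=2$, $\beta=1/2$, $m=10^4$, $\tau_0=10^{-2}$, and descending order. Evaluating (4.1) gives the following counts.

| Depth | 2 | 3 | 4 |
|---|---|---|---|
| $T_{\rm rel}(10^{-6})$ | 13 | about 13,000 | 16 |

## 5. Conclusion

We proved that the parity of the depth can change the complexity of layer-wise training exponentially, for linear and for nonlinear networks. Even depth moves the phase of the zigzag and odd depth conserves it. The architecture and the initialization determine which of the two is better.

The results have limits. Theorem 3.3 assumes that the dominant direction decouples exactly, so it establishes the connection suggested in [1] without covering the MNIST data themselves. Theorem 3.4 does not quantify the required width, and its lower bounds use an initial residual whose mean is nearly zero. Whether layer-wise training can remove several distinct large scales of curvature remains open.

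## Appendix A. Proof of Theorem 3.1

**Lemma A.1.** *Consider one step $e\mapsto e'$ of (2.2), with $K=\lambda\Pi+B$ and $B\succeq0$. Let $\mu=\lambda_{\min}(K)>0$ and $\|B\|\le\kappa_0\mu$, with $\kappa_0\ge1$. Suppose $s\le\vartheta/\sqrt{\kappa_0}$, where $\vartheta\le1/10$. Then $q=\langle e,Be\rangle$ satisfies $q\ge\frac34\mu|e|^2$, and*
$$\frac{9\mu}{\lambda}\le\frac{|\Pi e|}{|e|}\le\frac19,\qquad\Big|\log\frac{|u||u'|}{q}\Big|\le3\vartheta,\qquad\Big|\log\frac{\langle e',Be'\rangle}{q}\Big|\le3\vartheta.$$

*Proof.* By scaling, take $\lambda=1$ and $|e|=1$. Let $N=\langle e,Ke\rangle=|u|^2+q$, so that $N\ge\max\{\mu,q\}$. Since $|Be|^2\le\|B\|q$,
$$s|Be|\le\vartheta\sqrt{\mu q}\le\vartheta N.$$
Hence $N=s|Ke|\le s|u|+\vartheta N$, that is, $(1-\vartheta)N\le s|u|$. Using $N\ge\mu$ and $N\ge|u|^2$, we obtain
$$9\mu\le|u|\le\frac{s}{1-\vartheta}\le\frac1{9\sqrt{\kappa_0}}.$$

Write $|v|_B=\langle v,Bv\rangle^{1/2}$. For $z=e-u$ we have $|z|_B^2=\langle z,Kz\rangle\ge\frac{80}{81}\mu$, while $|u|_B\le\sqrt\mu/9$. Thus $\sqrt q\ge\frac78\sqrt\mu$, which gives the lower bound on $q$. It also gives
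$$s|Be|\le\tfrac87\vartheta q,\qquad|e'-e|_B\le\vartheta\sqrt\mu\le\tfrac87\vartheta\sqrt q.$$
The second inequality proves the last claim. The first, together with (3.2), yields $|\langle u,u'\rangle+q|\le\frac87\vartheta q$.

It remains to bound the component $u'_\perp$ of $u'=(1-\eta)u-\eta\Pi Be$ orthogonal to $u$. Since $\eta=s^2/N$, we have $\eta|Be|\le\vartheta s$. Therefore $\eta|u|\le\eta|Ke|+\eta|Be|\le(1+\vartheta)s$, and
$$|u||u'_\perp|\le\eta|u||Be|\le(1+\vartheta)s|Be|\le1.3\,\vartheta q.$$
It follows that $(1-\frac87\vartheta)q\le|u||u'|\le(1+2.5\vartheta)q$. ∎

*Proof of Theorem 3.1.* Set $\vartheta=\delta/(9L)$, and call step $k$ short if $s_k\le\vartheta/\sqrt{\kappa_0}$. If steps $2i$ and $2i+1$ are both short, Lemma A.1 gives
$$\left|\log\frac{|u_{2i+2}|}{|u_{2i}|}-\log\frac{\langle e_{2i+1},B_{2i+1}e_{2i+1}\rangle}{\langle e_{2i+1},B_{2i}e_{2i+1}\rangle}\right|\le9\vartheta.$$
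A sweep of short steps therefore changes $\log|u|$ by at least $\delta-9\vartheta L/2=\delta/2$. The change is an increase under the first hypothesis on the $B_k$, and a decrease under the second.

Consider a block of $M/L$ consecutive sweeps. If it contains a step that is not short, then $|e|^2$ is multiplied by at most $1-\vartheta^2/\kappa_0$.

Otherwise, let $a$ and $b$ be the starting times of its first and last sweeps. The bounds on $|\Pi e|/|e|$ in Lemma A.1 give
$$\log\kappa_1\le\Big|\log\frac{|u_b|}{|u_a|}\Big|\le\log\frac{\kappa_1}{81}+\log\frac{|e_a|}{|e_b|}.$$
Thus $|e_b|\le|e_a|/81$. In both cases the block multiplies $|e|^2$ by at most $1-\vartheta^2/\kappa_0$. ∎

## Appendix B. Proof of Theorem 3.2

In this appendix, constants depend only on $L$ and $R$, and $\lambda$ is large.

**Lemma B.1.** *Assume (3.1) and (3.3), and let $e_k$ be $R$-balanced. For $k\le i<k+2L$,*
$$\eta_i\le C/\lambda,\qquad|u_i|\le C,\qquad|z_{i+1}-z_i|\le C/\lambda.$$
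*If $L$ is odd, then also*
$$\Big|\log\frac{|u_{k+2L}|}{|u_k|}\Big|\le C\Big(\frac1\lambda+\max_{k\le i<k+2L}\frac{|\Pi B_iz_i|}{\sqrt\lambda}+\max_{k\le i<k+L}\|B_{i+L}-B_i\|\Big).$$

*Proof.* Consider one step from a balanced $e$. We have $\langle e,Ke\rangle=O(1)$ and $|Ke|\ge\sqrt\lambda|u|-O(1)$, so $\eta=O(1/\lambda)$. Consequently,
$$z'=z+O(1/\lambda),\qquad u'=(1-\eta\lambda)u+O(\lambda^{-1/2})=O(1).$$
Substituting $e=z+u/\sqrt\lambda$, and likewise for $e'$, into (3.2) gives
$$-\langle u,u'\rangle=\langle z,Bz\rangle+O\big(\lambda^{-1}+\lambda^{-1/2}|\Pi Bz|\big).$$
Here $\langle z,Bz\rangle=\langle z,Kz\rangle\ge R^{-3}$. So $|u'|$ is bounded below, and $e'$ is balanced with a larger constant.

The component of $u'$ orthogonal to $u$ is $O(\lambda^{-1/2})$. Hence $|u||u'|=-\langle u,u'\rangle+O(1/\lambda)$, and
$$\log|u|+\log|u'|=\log\langle z,Bz\rangle+O\big(\lambda^{-1}+\lambda^{-1/2}|\Pi Bz|\big).\tag{B.1}$$

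Apply this argument $2L$ times, and take the alternating sum of (B.1). The left side telescopes to $\log|u_k|-\log|u_{k+2L}|$. If $L$ is odd, the terms with indices $i$ and $i+L$ have opposite signs. Their main parts differ by $O(\lambda^{-1}+\|B_{i+L}-B_i\|)$. ∎

*Proof of Theorem 3.2(a).* Suppose $|e_k|^2\ge\frac12|e_0|^2$ and $\lambda^{-1/8}\le|u_k|\le\lambda^{1/8}$. Then
$$s_k\le\frac{C(1+|u_k|^2)}{\sqrt\lambda|u_k|}\le C\lambda^{-3/8}.$$
Lemma A.1, with $\kappa_0=R^2$, gives $|\log(|u_k||u_{k+1}|)|\le C$. By induction, $|\log|u_k||\le C(k+1)$ for $k\le c\log\lambda$. The relative decrease of the loss in this period is $O(\lambda^{-3/4}\log\lambda)$, which closes the induction and proves (a). ∎

*Proof of Theorem 3.2(b).* The function $\mathcal C$ is a seminorm. For $z=Qz$, it satisfies $|\Pi B_iz|\le\mathcal C(z)$ and $\mathcal C(QB_iz)\le2LR\,\mathcal C(z)$. Moreover,
$$z_{k+1}=z_k-\eta_kQB_kz_k-\eta_k\lambda^{-1/2}QB_ku_k.$$
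As long as $e_0,e_{2L},e_{4L},\dots$ are $2R$-balanced, Lemma B.1 therefore gives
$$\mathcal C(z_{k+1})\le(1+C/\lambda)\,\mathcal C(z_k)+C\lambda^{-3/2}.$$
For $k\le\lambda$, this implies $\mathcal C(z_k)\le C(\mathcal C(z_0)+\lambda^{-1/2})$.

By Lemma B.1 again, two sweeps change $\log|u|$ by at most $C(1+\sqrt\lambda\,\mathcal C(z_0))/\lambda$, and change $z$ by at most $C/\lambda$. For small $c$, balance thus persists for $c\lambda/(1+\sqrt\lambda\,\mathcal C(z_0))$ iterations, and $|z_k|\ge0.9|z_0|$ throughout. Since $|e_0|^2=|z_0|^2+O(1/\lambda)$, this proves (b). ∎

## Appendix C. Proof of Theorem 3.3

Hidden coordinates beyond the first $d$ receive zero gradient [1, Section 3], so we take all widths equal to $d$. The identity initialization is invariant under orthogonal conjugation, so we work in the basis of (3.4).

The updates preserve the form $W_j=\operatorname{diag}(w_j,V_j)$. On block diagonal residuals, let $\Pi$ be the projection onto the first entry. Then
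$$u=\lambda\Big(\prod_jw_j-\omega\Big),\qquad z=(V_{L:1}-V^*)\Sigma^{1/2}.$$
After division by $m_j=\prod_{i\ne j}w_i^2$, the kernel of layer $j$ is $\lambda\Pi+B$, where $B\Pi=0$ and
$$Bz=m_j^{-1}\,V_{L:j+1}V_{L:j+1}^T\;z\;\Sigma^{1/2}V_{j-1:1}^TV_{j-1:1}\Sigma^{1/2}.\tag{C.1}$$
Let $Hz=z\Sigma$ and $q_0=\langle z_0,Hz_0\rangle>0$.

**The first two iterations.** We have $u_0=\lambda(1-\omega)$. Thus $\eta_0=O(1/\lambda)$, and $z$ and the $V_j$ change by $O(1/\lambda)$. By (3.2), $\lambda u_1\to-q_0/(1-\omega)$. In particular, $|e_1|\to|z_0|$, and the first updated layer has $w_j\to\omega$.

In the next iteration $\lambda u_1^2\to0$, so $\eta_1$ tends to a limit $\bar\eta>0$. Consequently,
$$u_2=(1-\eta_1\lambda)u_1\to\frac{\bar\eta q_0}{1-\omega}\ne0,\qquad z_2\to z_*=z_0-\frac{q_0}{|Hz_0|^2}Hz_0.$$
By assumption $Hz_0$ is not a multiple of $z_0$, so $z_*\ne0$. Hence $e_2$ is $R$-balanced for some $R$ independent of $\lambda$. We take $\varepsilon<|z_*|^2/4$.

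**The weights stay in a fixed neighborhood.** Let $\mathcal U$ be the ball of radius $\zeta$ about the following point: all $V_j=I$, the first updated layer has $w_j=\omega$, and all other $w_j=1$. Put $\delta=\min\{1,|\log|\omega||\}$. Let $\bar m=1$ for the first layer of a sweep, and $\bar m=\omega^2$ for the others.

By (C.1), we can choose $\zeta$ so that, on $\mathcal U$,
$$e^{-\delta/L}H\preceq\bar m\,B\preceq e^{\delta/L}H,\tag{C.2}$$
and all unscaled kernels have smallest eigenvalue at least some $\mu>0$. Both $\zeta$ and $\mu$ depend only on $L,\Sigma,\omega$.

By (2.4), the total movement after the first iteration is at most $2|e_1|/\sqrt\mu$ while the weights remain in $\mathcal U$. For small $c_0$ this is less than $\zeta/2$, so they never leave. In particular, (3.3) holds after enlarging $R$.

**Even depth.** By (C.2), the hypothesis of Theorem 3.1 holds in its first form if $|\omega|<1$, and in its second form if $|\omega|>1$. The product of the $r_i$ over a sweep is $e^{2|\log|\omega||-\delta}\ge e^\delta$. Also $\kappa_0=O(1)$ and $\kappa_1=O(\lambda)$.

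Apply the theorem from time $L$, when $|e_L|=O(1)$. It gives $T(\varepsilon)=O(\log\lambda)$. Theorem 3.2(a), applied from time 2, gives the matching lower bound.

**Odd depth.** The bound $T(\varepsilon)=O(\lambda)$ follows from (2.3) and $|e_1|=O(1)$.

For the lower bound, suppose $e_2,e_{2+2L},\dots$ have so far been $2R$-balanced. By Lemma B.1, each step moves the weights by $O(\eta_k\langle e_k,K_ke_k\rangle^{1/2})=O(1/\lambda)$. Then (C.1) gives $\|B_{k+L}-B_k\|=O(1/\lambda)$. Also $\Pi B_kz_k=0$.

Lemma B.1 now shows that two sweeps change both $\log|u|$ and $z$ by $O(1/\lambda)$. Hence balance persists, and $|z_k|^2>\varepsilon$, for $c\lambda$ iterations. ∎

## Appendix D. Proof of Theorem 3.4

**Step 1: the layer kernels are ordered.** The Hermite expansion gives $\varphi(\rho)=\sum_p\varphi_p\rho^p$ with $\varphi_p\ge0$ [7]. Thus $\rho_j$, $\varphi'(\rho_j)$ and $\Theta_j$ are power series in $t$ with nonnegative coefficients, convergent on $[-1,1]$.

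Fix $j<L$, and write $\rho=\rho_j(t)$ and $a=\rho_j(0)\in(0,1)$. By (3.5), $\sum_{p\ge2}(p-1)\varphi_p\le\varphi_0$. Therefore
$$\varphi(a)-a\varphi'(a)=\varphi_0-\sum_{p\ge2}(p-1)\varphi_pa^p\ge(1-a^2)\varphi_0>0.$$
So $r^{(j)}=\varphi(a)/(a\varphi'(a))>1$. Define
$$U=\frac{\rho\varphi'(\rho)}{a\varphi'(a)}-1=\sum_{p\ge1}\frac{p\,\varphi_p(\rho^p-a^p)}{a\varphi'(a)},\qquad V=\frac{\varphi(\rho)}{\varphi(a)}-1=\sum_{p\ge1}\frac{\varphi_p(\rho^p-a^p)}{\varphi(a)}.$$
Both $V$ and $U-r^{(j)}V$ have nonnegative coefficients in $t$. With $\Psi=\prod_{i=j+1}^{L-1}\varphi'(\rho_i)/\varphi'(\rho_i(0))$, we have
$$\Theta_j/\Theta_j(0)=\Psi\,(1+U),\qquad\Theta_{j+1}/\Theta_{j+1}(0)=\Psi\,(1+V),$$
and $\Psi=1$ when $j=L-1$. Entrywise powers of $G$ are positive semidefinite. We conclude that, for every data set,
$$B^{(1)}\succeq B^{(2)}\succeq\dots\succeq B^{(L-1)}\succeq r^{(L-1)}B^{(L)}\succeq0.\tag{D.1}$$

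**Step 2: the limiting iteration.** The limiting kernels have the form (3.1), with $\lambda=m$ and $\Pi=(\mathbf 1\mathbf 1^T/m)\otimes I_{n_L}$. For even $L$, (D.1) verifies the hypothesis of Theorem 3.1 in either order, with $\delta=\min\{1,\log r^{(L-1)}\}$. This proves (a) for the iteration (2.2).

For (b), note that $G$ has unit diagonal. The Schur product theorem then gives $A^{-1}I\preceq G^{\circ p}\preceq AI$ for every $p\ge1$. Hence (3.3) holds with $R$ independent of $m$.

Normalize $|e_0|=1$. By the central limit theorem, $n_L|u_0|^2$ converges in law to a chi-squared variable with $n_L$ degrees of freedom. So, for large $R$ and $m$, the vector $e_0$ is $R$-balanced with probability at least $1-\alpha/3$.

Every matrix $M$ of rank at most $n_L$ satisfies $\mathbb E|Me_0|\le\|M\|/\sqrt m$. Summing over the terms of $\mathcal C$ gives $\mathbb E\,\mathcal C(z_0)\le2LR/\sqrt m$. By Markov's inequality, $\sqrt m\,\mathcal C(z_0)\le6LR/\alpha$ with probability at least $1-\alpha/3$.

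Theorem 3.2 now gives both lower bounds. The upper bounds follow from (a) and from (2.3). End-to-end training has the single kernel $\sum_j\Theta_j[G]\otimes I_{n_L}$, which has the same form, so it is the case of period one.

**Step 3: finite width.** This is the usual linearization argument [11, 13], which we include because our learning rate is adaptive. Fix the data and a ball of fixed radius about the initial parameters $\theta^0$. We claim that the full Jacobian satisfies
$$\sup_\theta\|J(\theta)-J(\theta^0)\|\to0\quad\text{in probability},\tag{D.2}$$
where the supremum is over the ball.

Fix an input and an output coordinate $f$. We have $\|W_j\|=O_P(\sqrt n)$ and $|\sigma(\xi^j)|=O_P(\sqrt n)$. By induction on $j$, each $\xi^j$ changes by $O_P(1)$ on the ball, so $\sigma(\xi^j)/\sqrt n$ changes by $o_P(1)$.

It remains to treat $\partial f/\partial\xi^j=\sigma'(\xi^j)\odot v^j$, where $v^j=\sigma_wn^{-1/2}W_{j+1}^T\,\partial f/\partial\xi^{j+1}$. We use downward induction on $j$. The induction hypothesis shows that $v^j$ changes by $o_P(1)$.

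At initialization, conditionally on the hidden layers, $v^j$ is a centered Gaussian vector whose covariance has norm $O_P(1/n)$. Thus $\sum_i(v_i^j)^4=O_P(1/n)$. By the Cauchy–Schwarz inequality, it suffices to show
$$\sup_\theta\ \frac1n\sum_i\big(\sigma'(\xi_i^j(\theta))-\sigma'(\xi_i^j(\theta^0))\big)^4=o_P(1).$$
All but $O_P(\sqrt n)$ coordinates move by at most $n^{-1/4}$. The initial coordinates are conditionally independent Gaussians with variance tending to one. Since $\sigma'$ is bounded and continuous almost everywhere, the estimate follows, and so does (D.2).

The network is locally Lipschitz in $\theta$, with derivative $J$ almost everywhere. Hence (D.2) gives $e(\theta')-e(\theta)=J(\theta^0)(\theta'-\theta)+o_P(1)$, uniformly on the ball. The step (2.2) and the length of the parameter update are continuous in $(e,K)$ wherever $Ke\ne0$.

By induction, any fixed number of iterations stays in a ball whose radius is independent of $n$. The residuals converge in probability to those of Step 2, up to the first time the latter vanish. Applying the upper bounds of Step 2 with $\varepsilon/2$, and its lower bounds with $1/2$, completes the proof. ∎

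## Appendix E. Proof of Theorem 3.5

For $L=1$ the kernel is constant. Almost surely, the initial error has a nonzero first coordinate, and its remaining part is not an eigenvector of $\Sigma$. The first and last parts of Appendix C then apply unchanged. From now on, let $L\ge2$ and $d=n_0$.

**Step 1: an exact recursion.** Rescaling the layers while fixing their product does not change the residuals of BCGD. We may therefore give the hidden layers variance $1/n$ and the last layer variance $1/d$. Put
$$w=W_{L:1}^T,\qquad F_j=W_{j-1:1},\qquad P_j=F_j^TF_j,\qquad a_j=W_{L:j+1}^T.$$
Let $g=XX^T(w-W^{*T})=(x,h)$, with $x\in\mathbb R$ and $h\in\mathbb R^{d-1}$. Then $|e|^2=x^2/\lambda+\langle h,\Sigma^{-1}h\rangle$. An update of layer $j$ is an exact line search along $P_jg$.

At time $k$, divide $P_{j(k)}$ by its first diagonal entry and write the result as
$$\begin{bmatrix}1&p_k^T\\p_k&C_k+p_kp_k^T\end{bmatrix}.$$
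The search direction is $(y_k,v_k)$, where $y_k=x_k+\langle p_k,h_k\rangle$ and $v_k=C_kh_k+y_kp_k$. Therefore
$$\eta_k=\frac{y_k^2+\langle h_k,C_kh_k\rangle}{\lambda y_k^2+\langle v_k,\Sigma v_k\rangle},\qquad h_{k+1}=h_k-\eta_k\Sigma v_k.\tag{E.1}$$
The new gradient is orthogonal to the search direction. For $y_k\ne0$, this gives
$$y_{k+1}=-\frac{\langle h_{k+1},C_kh_k\rangle}{y_k}+\langle p_{k+1}-p_k,h_{k+1}\rangle.\tag{E.2}$$

**Step 2: the matrices $P_j$ are nearly constant.** At initialization, $P_1=I$ and $P_{j+1}=P_j^{1/2}S^{(j)}P_j^{1/2}$, where the $S^{(j)}$ are independent normalized Wishart matrices. Thus $P_j=I+O_P(n^{-1/2})$.

By the central limit theorem, the vectors $\sqrt n\,p$ of the $L$ layers converge in law to $\pi_1,\dots,\pi_L$. Here $\pi_1=0$, and the increments $\pi_{j+1}-\pi_j$ are independent standard Gaussian vectors. Given the hidden layers, $w_0\sim N(0,P_L/d)$. So $h_0$ converges jointly to an independent nondegenerate Gaussian vector.

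With probability arbitrarily close to one, the following bounds hold initially for a large constant $R$:

- $\|W_j\|\le R$ and $|a_j|/\sqrt n\in[1/R,R]$ for $j<L$;
- $\|P_j-I\|\le R/\sqrt n$ for all $j$;
- $|F_j^TW_{j-1:i+1}a_i|\le R$ for $i<j$;
- $|w_0|\le R$, $|x_0|\ge\lambda/R$ and $|h_0|\ge1/R$.

The third bound holds because this vector in $\mathbb R^d$ is Gaussian with bounded covariance, given the hidden layers. We work on this event. Implied constants may depend on $R,L,\Sigma,W^*$, but not on $c$.

By (E.1) and (E.2), the first iteration moves $w$ by $O(1)$, and gives $h_1=h_0+O(n^{-1/2})$ and $|e_1|=O(1)$. While $\frac12I\preceq P_j\preceq2I$, the computation in (2.4) gives $|w_{k+1}-w_k|\le C(|e_k|-|e_{k+1}|)$. Hence the path of $w$ has length $O(1)$.

An update of layer $i$ has norm $O(|\Delta w|/|a_i|)$. So the hidden layers move by $O(n^{-1/2})$ in total, and $W_L$ moves by $O(1)$. The first and third bounds above therefore persist with larger constants.

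For $i<j$, an update of layer $i$ changes $F_j$ by $W_{j-1:i+1}a_i\Delta w^T/|a_i|^2$. By the third bound, it changes $P_j$ by $O(|\Delta w|/n)$. An induction on time now gives
$$P_j=P_j^{\rm initial}+O(1/n)\quad\text{at all times}.\tag{E.3}$$
In particular, (2.3) gives $T(\varepsilon)=O(\lambda)$ at every depth.

**Step 3: odd depth.** Put $D_i=c^{-1/2}(\pi_{j(2i+1)}-\pi_{j(2i)})$. Starting from the limit $\bar h_0$ of $h_0$ and from $\nu_0=\langle D_0,\bar h_0\rangle$, define
$$\bar\eta_i=\frac{|\bar h_i|^2}{\nu_i^2+\langle\bar h_i,\Sigma\bar h_i\rangle},\qquad\bar h_{i+1}=\bar h_i-\bar\eta_i\Sigma\bar h_i,\qquad\nu_{i+1}=\frac{|\bar h_{i+1}|^2}{\langle\bar h_{i+1},\bar h_i\rangle}\,\nu_i+\langle D_{i+1},\bar h_{i+1}\rangle.\tag{E.4}$$
Since $\langle\bar h_{i+1},\bar h_i\rangle=\bar\eta_i\nu_i^2$, the recursion is defined as long as $\nu_i\ne0$.

We first check that almost surely no $\nu_i$ vanishes. Each $\nu_i$ is a rational function of $(\bar h_0,\pi_2,\dots,\pi_L)$, which has a density. It therefore suffices to find one point at which $\nu_0,\dots,\nu_i$ are all nonzero.

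Choose $\bar h_0$ that is not an eigenvector of $\Sigma$, and choose $\pi$ with $\nu_0\ne0$. Replace $\pi$ by $t\pi$ and let $t\to0$. Then $\bar h_1$ has a nonzero limit, and so does $t\nu_1$. For each fixed $i\ge1$ it follows that $\bar\eta_i=O(t^2)$, and that $t\nu_i$ has the same nonzero limit.

Next, for each fixed $i$,
$$(h_{2i+1},\sqrt\lambda\,y_{2i+1})\to(\bar h_i,\nu_i)\quad\text{in law}.\tag{E.5}$$
We prove this jointly with the convergence in Step 2, by induction and the continuous mapping theorem. For $i=0$ it follows from (E.2), (E.3) and $|y_0|\asymp\lambda$.

Given (E.5) for $i$, equations (E.1) and (E.2) yield $h_{2i+2}\to\bar h_{i+1}$ and $y_{2i+2}/\sqrt\lambda\to-\bar\eta_i\nu_i\ne0$. The next iteration has $\eta=O_P(1/\lambda)$ and $v=O_P(1)$, so it does not move $h$ in the limit. One more use of (E.2) gives $\nu_{i+1}$.

Finally, we show that $\bar h_i\to0$. By (E.4),
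$$\langle\bar h_{i+1},\Sigma^{-1}\bar h_{i+1}\rangle\le\langle\bar h_i,\Sigma^{-1}\bar h_i\rangle-\bar\eta_i|\bar h_i|^2.$$
Suppose $\bar h_i\not\to0$. Then $|\bar h_i|$ is bounded above and below, and $\sum_i\bar\eta_i<\infty$. This forces $|\nu_i|\to\infty$.

On the other hand, the factor multiplying $\nu_i$ in (E.4) is positive and equals $1+O(\bar\eta_i)$. Let $\Gamma_i$ be the product of the first $i$ such factors. Then $\Gamma_i$ has a finite positive limit, the sequence $\bar h_i/\Gamma_i$ has bounded variation, and
$$\nu_i=\Gamma_i\sum_{l\le i}\langle D_l,\bar h_l/\Gamma_l\rangle.$$
Because $L$ is odd, both $2l$ and $2l+1$ run through all residues modulo $L$ as $l$ runs through $L$ consecutive values. Hence the partial sums of $D_l$ are bounded. Summation by parts shows that $\nu_i$ is bounded, which is a contradiction.

Thus $\bar h_i\to0$ almost surely. By (E.5), $|e_{2i+1}|^2$ converges in law to $\langle\bar h_i,\Sigma^{-1}\bar h_i\rangle$. A sufficiently large fixed $i$ gives $T(\varepsilon)\le2i+1$ with probability at least $1-\alpha$.

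**Step 4: even depth.** Let $\epsilon=n^{-1/2}$. Evaluating $p_k$ and $C_k$ at the *initial* weights, define
$$\epsilon b_l=\langle p_{2l+1}-p_{2l},h_0\rangle,\qquad\epsilon b_l'=\langle p_{2l}-p_{2l-1},h_0\rangle,\qquad\epsilon f_l=\frac{\langle h_0,(C_{2l}-C_{2l-1})h_0\rangle}{|h_0|^2}.$$
These sequences are bounded and have period $L/2$. Let $S$ and $F$ be the sums of $b_l$ and $f_l$ over one period. The sum of $b'_l$ over a period is $-S$.

Put $S_l=b_0+\dots+b_l$. In the limit, given $h_0$, the numbers $b_0,\dots,b_{L/2-1}$ are independent nondegenerate Gaussians. The quantity $\inf_l|S_l|/(l+1)$ is continuous in these numbers and almost surely positive. After enlarging $R$, we may thus assume
$$|S_l|\ge(l+1)/R\qquad\text{for all }l\ge0.$$
By the symmetry $(y,p)\mapsto(-y,-p)$, we may also assume $S>0$. Define
$$\Phi(y)=S+Fy-Sy^2/|h_0|^2,$$
and choose a constant $Y\ge1$ such that $\Phi\le-S$ on $[Y,\infty)$.

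Let $\zeta>0$ be small, and write $y=y_{2l-1}$. Suppose
$$|h_{2l-1}-h_0|\le\zeta,\qquad\epsilon/(2R)\le|y|\le2Y.\tag{E.6}$$
By (E.1), the next iteration moves $h$ by $O(1/(\lambda y^2))$, which is $O(c)$. For small $c$, (E.2) then gives $|y_{2l}|\asymp1/|y|$. The following iteration has $\eta=O(1/\lambda)$ and $v=O(1)$. Therefore
$$|h_{2l}-h_{2l-1}|+|h_{2l+1}-h_{2l}|=O\big(1/(\lambda y^2)\big).\tag{E.7}$$

Let $c_k=\langle h_{k+1},C_kh_k\rangle$. Two applications of (E.2) give
$$y_{2l+1}=\frac{c_{2l}\,y}{c_{2l-1}-y\langle p_{2l}-p_{2l-1},h_{2l}\rangle}+\langle p_{2l+1}-p_{2l},h_{2l+1}\rangle.$$
We expand this using (E.3), (E.6), (E.7) and $1/(\lambda|y|)=O(c\epsilon)$. The result is
$$y_{2l+1}=y+\epsilon\big(b_l+f_ly+b_l'y^2/|h_0|^2\big)+O\big((\zeta+c+\epsilon)\epsilon\big).\tag{E.8}$$

We now follow $y$ for as long as the first condition in (E.6) holds. Initially $y_1=\epsilon S_0+O(\epsilon^2)$. Fix a small $\gamma>0$. For $l\le\gamma/\epsilon$, induction with (E.8) gives
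$$|y_{2l+1}-\epsilon S_l|\le C(\gamma+\zeta+c+\epsilon)\,\epsilon(l+1)\le\frac{\epsilon(l+1)}{2R},$$
provided $\gamma,\zeta,c$ are small. Thus $|y_{2l+1}|\ge\epsilon(l+1)/(2R)$ in this range. At its end, $y_{2l+1}$ lies in $[\gamma/(2R),Y]$.

After that time, (E.8) shows that one sweep changes $y$ by $\epsilon(\Phi(y)+O(\zeta+c+\epsilon))$. The changes at intermediate odd times are $O(\epsilon)$. For small $\gamma$ we have $\Phi\ge S/2$ on $[0,\gamma]$, and we have $\Phi\le-S$ on $[Y,2Y]$. Hence $y_{2l+1}$ remains in $[\gamma/(4R),2Y]$.

Summing (E.7) over both periods gives
$$|h_k-h_0|\le C\epsilon+\frac{Cn}{\lambda}\sum_{l\ge1}\frac1{l^2}+\frac{Ck}{\gamma^2\lambda}.$$
Choose $c$ and $c_1$ so small that the right side is below $\zeta$ for all $k\le c_1\lambda$. Then (E.6) persists up to that time. Taking $\zeta\le1/(2R)$, we obtain
$$|e_k|^2\ge\frac{1}{4R^2\|\Sigma\|}\qquad\text{for all }k\le c_1\lambda.$$
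Hence $T(\varepsilon)\ge c_1\lambda$ for small $\varepsilon$. ∎
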